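# Nearly Optimal Dual Extrapolation for Sparse Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for sparse Generalized Linear Models (GLMs) use dual points to stop and to discard features. Dual extrapolation builds such points from affine combinations of past iterates, without modifying the solver. Its analysis rests on a linear recursion that is exact for the Lasso but only asymptotic for other models. We prove that for logistic regression and similar analytic losses, extrapolation accelerates almost as much as it does on quadratics. Given $T$ iterations of proximal gradient descent, started at any time after sign identification, we construct an affine combination whose duality gap is $O(T^{-2+\eta})$ for any $\eta>0$. The iterates themselves only guarantee $O(1/T)$. The constant depends on neither the dimension nor the conditioning, and the first iterate need not be close to the solution. The exponent 2 is optimal, and analyticity cannot be weakened to infinite differentiability. We also obtain a local accelerated rate for symmetrized coordinate descent, which covers the multitask Lasso.

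## 1. Introduction

The Lasso and sparse logistic regression are routinely fitted with very large numbers of features. Fast solvers ignore most of them, through screening rules (Ndiaye et al., 2017) or working sets (Johnson and Guestrin, 2015). Both techniques need a dual point with a small duality gap. Massias et al. (2018, 2020) proposed to obtain one by extrapolating the iterates of the solver. They showed that after sign identification, the iterates follow a Vector AutoRegressive (VAR) recursion, exactly for the Lasso and asymptotically for other GLMs. They gave no rate for non-quadratic losses, and left the multitask Lasso open.

Extrapolation can be used in two ways:

- *online*, where the extrapolated point is fed back to the solver (Anderson, 1965; Toth and Kelley, 2015; Bertrand and Massias, 2021),
- *offline*, where the solver is only observed, as in dual extrapolation.

On quadratics, $T$ iterations carry enough information to forecast about $T^2$ of them (Newman and Rivlin, 1976). Beyond quadratics, existing analyses treat the nonlinearity as noise, which the extrapolation weights amplify. Scieur et al. (2016) recover the Chebyshev rate for a fixed number of iterates, in the limit where the first one tends to the solution. Barré et al. (2022) obtain non-asymptotic bounds by constraining the size of the weights. For general smooth convex functions, the offline scheme of Luner and Grimmer (2024) improves lower-order terms of the $1/T$ rate. We are not aware of an earlier offline bound, for a non-quadratic model, that beats the order $1/T$ uniformly in dimension and conditioning.

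In this paper, we show that an analytic nonlinearity can be extrapolated along with the linear part. Our main result (Theorem 16) is the bound

$$\mathcal P(\beta_{\rm acc})-\mathcal D(\theta_{\rm acc})\le \Gamma(R,\eta)\,\frac{Ld\,(d+\hat{\mathcal P}/\lambda)}{T^{2-\eta}} .$$

Here $1/L$ is the step size, $\hat{\mathcal P}$ is the optimal value and $d$ is the distance from the first iterate to the solution. For logistic regression, $R$ is $2d$ times the largest norm of an observation. The construction:

- holds for every $R$, and needs no strong convexity,
- takes its weights from a short list that can be computed in advance from $T$, $R$ and $\eta$,
- applies from any starting point to gradient descent on smooth logistic regression.

The proof combines three classical ideas: Hausdorff matrices (Hardy, 1949, Ch. XI), energy estimates in complex time (Foias and Temam, 1979), and summation through a conformal map (Le Guillou and Zinn-Justin, 1977; Niethammer and Varga, 1983). The main new step is an energy estimate for the Hausdorff matrix of a nonlinear iteration, which replaces complex time for a discrete algorithm.

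Section 2 sets up the framework and defines the weights. Section 3 proves the energy estimate and treats iterates close to the solution. Section 4 contains the general results, and Section 5 the lower bounds.

**Notation.** The design $X\in\mathbb R^{n\times p}$ has columns $x_j$ and rows $\mathbf x_i$. The norm $\|\cdot\|$ is Euclidean on vectors and spectral on matrices. Soft-thresholding is written $\mathrm{ST}$. Solver iterates are $\beta^{(t)}$, and other sequences carry subscripts, with $\Delta u_t=u_{t+1}-u_t$. The open complex disc with center $\nu$ and radius $\rho$ is $\mathbb D(\nu,\rho)$, and $\Pi_\nu$ is a Poisson variable with mean $\nu$.

## 2. GLMs, analytic VAR sequences and extrapolation weights

**Definition 1 (Sparse GLM).** For $\lambda>0$, we minimize

$$\mathcal P(\beta)=F(X\beta)+\lambda\|\beta\|_1,\qquad F(u)=\sum_{i=1}^n f_i(u_i),\tag{1}$$

where each $f_i$ is convex and nonnegative, with a $1/\gamma$-Lipschitz derivative.

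The dual problem maximizes $\mathcal D(\theta)=-F^*(-\lambda\theta)$ subject to $\|X^\top\theta\|_\infty\le1$, and has the same optimal value $\hat{\mathcal P}$. Every $\beta$ gives a feasible point by rescaling:

$$\theta(\beta)=-\nabla F(X\beta)\big/\max\big(\lambda,\|X^\top\nabla F(X\beta)\|_\infty\big).$$

With $L=\|X\|^2/\gamma$, proximal gradient descent reads

$$\beta^{(t+1)}=\mathrm{ST}\big(\beta^{(t)}-X^\top\nabla F(X\beta^{(t)})/L,\ \lambda/L\big).$$

It converges to a solution $\hat\beta$, whose support we denote by $\mathcal S$.

**Assumption 2 (Identified signs).** For all $t\ge0$, $\operatorname{sign}\beta^{(t)}=\operatorname{sign}\hat\beta$.

The solution is *non-degenerate* if $|x_j^\top\nabla F(X\hat\beta)|<\lambda$ for all $j\notin\mathcal S$. In that case Assumption 2 holds after discarding finitely many iterates (Hale et al., 2008; Massias et al., 2020, Sec. 2).

**Assumption 3 (Analytic losses).** There is $\varrho>0$ such that each $f_i''$ is positive on $\mathbb R$, extends holomorphically to the strip $|\operatorname{Im}z|<\varrho$, and satisfies

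$$|f_i''(t+z)-f_i''(t)|\le f_i''(t)\qquad\text{for } t\in\mathbb R,\ |z|<\varrho .$$

This is a complex version of the self-concordance property of Bach (2010). The Lasso satisfies it for every $\varrho$. The logistic loss satisfies it with $\varrho=1/2$. Indeed, $f_i''(t)=1/(4\cosh^2(t/2))$, and the ratio

$$\frac{\cosh((t+z)/2)}{\cosh(t/2)}=\cosh(z/2)+\tanh(t/2)\sinh(z/2)$$

lies within $e^{1/4}-1<0.29$ of $1$. Its inverse square therefore lies within $0.71^{-2}-1<1$ of $1$.

**Definition 4 (Analytic VAR sequence).** A map $\mathcal A$ is *$r$-admissible* if

$$\mathcal A(u)=G^\top(\mathrm{Id}+M(u))\,Gu,$$

where $G$ is a real matrix with $\|G\|\le1$, and $M$ is a holomorphic matrix function on the complex ball $\|u\|<r$, real at real points, with $M(0)=0$ and $\|M(u)\|\le1$.

A sequence $(w_t)$ in $\mathbb R^s$ is an *analytic VAR sequence of radius $r$* if for every $a\ge0$ there is an $r$-admissible $\mathcal A$ such that

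$$\Delta w_t=\Delta w_a-\mathcal A(w_t-w_a)\qquad\text{whenever } t\ge a\text{ and }\|w_t-w_a\|<r .$$

**Proposition 5.** Under Assumptions 2 and 3, $w_t=\beta^{(t)}_{\mathcal S}$ is gradient descent with unit step on the convex, $1$-smooth function

$$h(w)=\big(F(X_{\mathcal S}w)+\lambda\operatorname{sign}(\hat\beta_{\mathcal S})^\top w\big)/L,$$

which is minimized at $\hat w=\hat\beta_{\mathcal S}$. It is an analytic VAR sequence of radius $r=\varrho/\max_i\|\mathbf x_{i,\mathcal S}\|$.

*Proof.* With known signs, soft-thresholding is a translation on $\mathcal S$, which gives the first claim. Fix $a$ and let $t_i=\mathbf x_i^\top\beta^{(a)}$. Set $G=\operatorname{diag}(f_i''(t_i)/L)^{1/2}X_{\mathcal S}$, and let $M(u)$ be diagonal with entries

$$\int_0^1\frac{f_i''(t_i+\sigma\,\mathbf x_{i,\mathcal S}^\top u)}{f_i''(t_i)}\,d\sigma-1 .$$

Then $\nabla h(w_a+u)-\nabla h(w_a)=\mathcal A(u)$, and $\mathcal A$ is $r$-admissible by Assumption 3. ∎

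To a bounded sequence $w$ we associate the entire function

$$\tilde w(\tau)=e^{-\tau}\sum_{t\ge0}\frac{\tau^t}{t!}\,w_t .$$

For real $N>0$, $\tilde w(N)=\mathbb E\,w_{\Pi_N}$ is an average of the iterates around time $N$. Our aim is to forecast it from $w_0,\dots,w_T$, with $N$ much larger than $T$.

**Definition 6 (Extrapolation weights).** Let $\tau_0=T/40$. Let $\psi$ be holomorphic on $\mathbb D(0,1)$ and real at real points, with $\operatorname{Re}\psi>0$ and $\psi(0)=\tau_0$. Let $\xi\in(0,1)$. For $t\ge0$, let $\pi_t$ be the value at $\xi$ of the degree-$T$ Taylor polynomial at $0$ of $e^{-\psi}\psi^t/t!$. The weights of $(\psi,\xi)$ are

$$c_t=\pi_t\quad(1\le t\le T),\qquad c_0=1-\sum_{t=1}^Tc_t .$$

**Proposition 7.** Suppose that $\|w_t-\hat w\|\le B$ for all $t$, and that $\|\tilde w\circ\psi-\hat w\|\le B$ on $\mathbb D(0,1)$. If $K\ge\max\big(2,\frac{1+\xi}{1-\xi}\big)$, then

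$$\Big\|\sum_{t=0}^Tc_tw_t-\tilde w(\psi(\xi))\Big\|\le2BKe^{-T/K}.$$

*Proof.* We have $\sum_{t\ge0}\pi_t=1$, and $\sum_{t\ge0}\pi_tw_t$ is the value at $\xi$ of the degree-$T$ Taylor polynomial of $\tilde w\circ\psi$. By Cauchy's inequalities, it differs from $\tilde w(\psi(\xi))$ by at most $B\xi^{T+1}/(1-\xi)\le BKe^{-T/K}$.

The Schwarz lemma gives $|\psi(z)|\le3\tau_0$ for $|z|\le1/2$. Hence $|\pi_t|\le2^{T+1}(3\tau_0)^t/t!$, which is at most $2^{T+1}4^{-t}$ for $t>T$. Therefore

$$\Big\|\sum_{t\le T}c_tw_t-\sum_{t\ge0}\pi_tw_t\Big\|=\Big\|\sum_{t>T}\pi_t(w_0-w_t)\Big\|\le2B\,2^{-T}\le BKe^{-T/K}.\qquad∎$$

If $\tilde w$ is bounded on the whole right half-plane, one can take $K=N/\tau_0$ and forecast almost up to $N=T^2$. We will show that $\tilde w$ is bounded on a domain that is nearly as good.

## 3. A first case: iterates close to the solution

Fix $\delta\in(0,1/6]$, and set $q=1-3\delta$ and $\omega_k=q^k(1+\delta k)^2$. Then

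$$\frac{\omega_{k+1}}{\omega_k}\le q(1+\delta)^2\le1-\delta,\qquad\sum_{k\ge0}(1+\delta k)^{-2}\le\frac2\delta .\tag{2}$$

For a sequence $u$ in a normed space, define its $m$-th *row* $[u]_m=([u]_{m,k})_{k\ge0}$ by

$$[u]_{m,k}=\binom mk\Delta^ku_{m-k}\quad(k\le m),\qquad[u]_{m,k}=0\quad(k>m).$$

Up to signs and ordering, this is a row of the Hausdorff matrix of $u$. It depends only on $u_0,\dots,u_m$. We write

$$|u|_m=\Big(\sum_k\omega_k^2\,\|[u]_{m,k}\|^2\Big)^{1/2},\qquad|u|_m^*=\max_{m'\le m}|u|_{m'},$$

and note that $\|u_m\|\le|u|_m$.

**Lemma 8.** For any bilinear product of norm at most $1$, applied termwise to sequences $a$ and $b$,

$$|ab|_m\le\frac8\delta\,|a|^*_m\,|b|_m .$$

If $M$ is as in Definition 4 and $|u|^*_m\le\delta^2r/150$, then $|M(u)v|_m\le\frac\delta5|v|_m$ for every sequence $v$.

*Proof.* The discrete Leibniz rule and the identity $\binom mk\binom kj=\binom mj\binom{m-j}{k-j}$ give

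$$[ab]_{m,k}=\sum_{j\le k}[a]_{m-j,k-j}\,[b]_{m,j}\qquad(k\le m).$$

We split this sum using $\omega_k\le2q^{k-j}\omega_j+2\omega_{k-j}q^j$.

For the first part, $q^i\|[a]_{m-j,i}\|\le|a|^*_m(1+\delta i)^{-2}$. By Young's convolution inequality and (2), its $\ell_2$ norm in $k$ is at most $\frac4\delta|a|_m^*|b|_m$. By the triangle inequality, the $\ell_2$ norm of the second part is at most

$$2\sum_jq^j\|[b]_{m,j}\|\,|a|_{m-j}\le\frac4\delta|a|^*_m|b|_m .$$

This proves the first claim.

Now expand $M(u)=\sum_{j\ge1}M_j(u,\dots,u)$, with $M_j$ symmetric and $j$-linear. Cauchy's inequalities and polarization give $\|M_j\|\le(j^j/j!)\,r^{-j}\le(e/r)^j$. Applying the first claim $j$ times,

$$|M_j(u,\dots,u)v|_m\le\Big(\frac{8e\,|u|^*_m}{\delta r}\Big)^j|v|_m\le\Big(\frac\delta6\Big)^j|v|_m .$$

Summing over $j\ge1$ proves the second claim. ∎

**Lemma 9 (Energy estimate).** Let $\mathcal A$ be $r$-admissible, and let $\Delta u_t=g-\mathcal A(u_t)$ whenever $\|u_t\|<r$. If $\|u_0\|+2\ell\|g\|\le\delta^2r/150$, then

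$$|u|_m\le\|u_0\|+2m\|g\|\qquad\text{for all } m\le\ell .$$

*Proof.* We work in the Hilbert space of rows, with weights $\omega_k^2$. Matrices act on rows entry by entry. Let $Z$ be the shift, $(ZU)_k=U_{k-1}$ with $(ZU)_0=0$. By (2), $\|Z\|\le1-\delta$. Pascal's rule gives

$$[u]_{m+1}=[u]_m+(\mathrm{Id}+Z)[\Delta u]_m .\tag{3}$$

The claim holds for $m=0$. Suppose it holds up to some $m<\ell$. Then $|u|_m^*\le\delta^2r/150$, so the recursion is valid for all $t\le m$. Put

$$U=[u]_m,\qquad E=[M(u)Gu]_m,\qquad Q=GU+E .$$

Lemma 8 gives $\|E\|\le\frac\delta5\|GU\|$, hence $\|E\|\le\frac\delta4\|Q\|$. By (3),

$$[u]_{m+1}=U-G^\top(\mathrm{Id}+Z)Q+(\mathrm{Id}+Z)(g,0,0,\dots).$$

The last term has norm at most $2\|g\|$. Since $\|G\|\le1$ and $GU=Q-E$,

$$\begin{aligned}\|U-G^\top(\mathrm{Id}+Z)Q\|^2&\le\|U\|^2-2\langle Q-E,(\mathrm{Id}+Z)Q\rangle+\|(\mathrm{Id}+Z)Q\|^2\\&=\|U\|^2-\|Q\|^2+\|ZQ\|^2+2\langle E,(\mathrm{Id}+Z)Q\rangle\\&\le\|U\|^2-\delta\|Q\|^2+4\|E\|\|Q\|\ \le\ \|U\|^2 .\end{aligned}$$

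Thus $|u|_{m+1}\le|u|_m+2\|g\|$. ∎

Rows control $\tilde u$ at complex times. By the binomial theorem,

$$U_m(z):=\sum_kz^k[u]_{m,k}=\sum_{t\le m}\binom mt(1+z)^t(-z)^{m-t}u_t .$$

Averaging over $m=\Pi_\nu$ gives the identity below, and (2) gives the first of the two bounds:

$$\tilde u(\nu(1+z))=\mathbb E\,U_{\Pi_\nu}(z),\qquad\|U_m(z)\|\le\min\Big(\frac2\delta|u|_m,\ 3^m\sup_t\|u_t\|\Big)\quad\text{for }|z|\le q.\tag{4}$$

**Theorem 10 (Local acceleration).** Let $\kappa\ge3$, and let $\mathcal A$ be $r$-admissible with $G^\top G\succeq\mathrm{Id}/\kappa$. Let $u_t=w_t-\hat w$ satisfy $\Delta u_t=-\mathcal A(u_t)$ whenever $\|u_t\|<r$, and assume $\|u_0\|\le r/(21600\log^4\kappa)$. Take the weights defined by

$$\psi(z)=\tau_0\Big(\frac{1+z}{1-z}\Big)^{\alpha},\qquad\alpha=1-\frac1{2\log\kappa},\qquad\psi(\xi)=\tau_0\sqrt\kappa .$$

Then, for every $T\ge1$,

$$\Big\|\sum_{t=0}^Tc_tw_t-\hat w\Big\|\le100\sqrt\kappa\,(\log\kappa)^2\,e^{-T/(160\sqrt\kappa)}\,\|w_0-\hat w\| .\tag{5}$$

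*Proof.* Take $\delta=1/(12\log^2\kappa)$. Lemma 9 with $g=0$ gives $|u|_m\le\|u_0\|$ for all $m$. By (4), $\|\tilde u\|\le\frac2\delta\|u_0\|$ on the sector $|\arg\tau|\le\arcsin q$. This sector contains the range of $\psi$, because $\sin(\alpha\pi/2)\le1-(1-\alpha)^2=q$.

We have $\frac{1+\xi}{1-\xi}=\kappa^{1/(2\alpha)}\le2\sqrt\kappa$. By Proposition 7, the extrapolated point is within $96\sqrt\kappa(\log\kappa)^2e^{-T/(2\sqrt\kappa)}\|u_0\|$ of $\tilde w(\tau_0\sqrt\kappa)$.

The Schwarz lemma gives $\|M(u_t)\|\le1/2$, so

$$\|u_{t+1}\|^2\le\|u_t\|^2-\|Gu_t\|^2+\|M(u_t)Gu_t\|^2\le\Big(1-\frac1{2\kappa}\Big)\|u_t\|^2 .$$

Hence $\|\tilde u(N)\|\le e^{-N/(4\kappa)}\|u_0\|$ for real $N>0$. Taking $N=\tau_0\sqrt\kappa$ gives (5). ∎

The neighborhood in Theorem 10 does not shrink as $T$ grows, so the nonlinearity puts no limit on the accuracy.

## 4. Generalized linear models

### 4.1 Forecasting gradient descent from any starting point

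In this subsection, $(w_t)$ is gradient descent with unit step on a convex, $1$-smooth function $h$ with a minimizer $\hat w$. We assume that it is an analytic VAR sequence of radius $r$, and that $d=\|w_0-\hat w\|\le Rr$.

Let $s_t=\|\Delta w_t\|$ and $h_t=h(w_t)-h(\hat w)$. The gradient step is nonexpansive, so $s_t$ is nonincreasing and $\|w_t-\hat w\|\le d$. We also have the standard inequalities

$$2h_0\le d^2,\qquad2h_{t+1}\le\|w_t-\hat w\|^2-\|w_{t+1}-\hat w\|^2,\qquad s_t^2\le2(h_t-h_{t+1}).$$

They give $\sum_th_t\le d^2$, and then

$$h_t\le\frac{d^2}{t+1},\qquad\sum_{t\ge0}(t+1)s_t^2\le2d^2,\qquad s_t\le\frac{2d}{t+1}.\tag{6}$$

When $R$ is large, no single linearization covers the trajectory. However, the middle inequality in (6) shows that $ts_t$ is large on few time scales only. We prove that $\tilde w$ is bounded on a wide disc at all other scales, and on a narrow disc at every scale.

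**Lemma 11 (Wide discs).** Let $\nu>0$ and $a=\lfloor\delta^2\nu/6\rfloor$. If

$$\nu s_a\le\delta^2r/6000,\tag{7}$$

then $\|\tilde w-\hat w\|\le2000\,d/\delta^3$ on $\mathbb D(\nu,(1-4\delta)\nu)$.

*Proof.* Let $u_t=w_{a+t}-w_a$, so that $\|u_t\|\le2d$. By (7), Lemma 9 applies with $g=\Delta w_a$ and $\ell=\lfloor20\nu\rfloor$. With (6), it gives $|u|_m\le40\nu s_a\le480d/\delta^2$ for $m\le\ell$. For $m>\ell$ we have $(3\nu)^m/m!\le2^{-m}$. Hence, by (4),

$$\|\tilde u\|\le B_1:=962\,d/\delta^3\quad\text{on the convex set}\quad\mathcal C=\{\nu'(1+z):0\le\nu'\le\nu,\ |z|\le q\}.$$

If $a=0$, this proves the lemma. If $a\ge1$, the Beta integral gives

$$\tilde w(\tau)-w_a=e^{-\tau}\sum_{t<a}\frac{\tau^t}{t!}(w_t-w_a)+\int_0^\tau\frac{e^{-\sigma}\sigma^{a-1}}{(a-1)!}\,\tilde u(\tau-\sigma)\,d\sigma .\tag{8}$$

Writing $2\nu=(4/\delta)(\delta\nu/2)$ and using $a\le2^a$, we get

$$a\,e^{-\delta\nu}\sum_{t\le a}\frac{(2\nu)^t}{t!}\le(8/\delta)^ae^{-\delta\nu/2}\le e^{3a/\delta-\delta\nu/2}\le1 .\tag{9}$$

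Let $\tau$ lie in the stated disc. Then $\operatorname{Re}\tau\ge\delta\nu$ and $|\tau|\le2\nu$, so by (9) the first term of (8) has norm at most $2d$.

We take the integral along the two segments $0\to\delta\nu\to\tau$. The points $\tau$, $\tau-\delta\nu$ and $0$ lie in $\mathcal C$, so $\tau-\sigma$ stays in $\mathcal C$. On the first segment the kernel is a probability density, and the contribution is at most $B_1$. The second segment has length at most $2\nu$, and on it $\operatorname{Re}\sigma\ge\delta\nu$ and $|\sigma|\le2\nu$. By (9), it also contributes at most $B_1$. Altogether, $\|\tilde w(\tau)-\hat w\|\le3d+2B_1$. ∎

**Lemma 12 (Narrow discs).** For every $\nu>0$, $\|\tilde w-\hat w\|\le3d$ on $\mathbb D(\nu,\rho)$, where $\rho=10^{-7}\nu/(1+R)$.

*Proof.* Let $\ell_*=100\rho$ and $\ell=\lfloor\ell_*\rfloor$. We claim that

$$\frac{\|\Delta^kw_t\|}{k!}\le d\,\Big(\frac{4e}{\ell_*}\Big)^k\qquad\text{for } t\ge\nu/2,\ k\ge1.\tag{10}$$

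For $k>\ell$, this follows from $\|\Delta^kw_t\|\le2^kd$ and $k!\ge(k/e)^k$.

For $k\le\ell$, put $a=t+k-\ell\ge\nu/4$. By (6), $2\ell s_a\le16\ell_*d/\nu\le\min(d,r/5400)$. So Lemma 9 applies to $u_j=w_{a+j}-w_a$ with $\delta=1/6$, for which $\omega_k\ge2^{-k}$. Entry $k$ of row $\ell$ gives $\binom\ell k\|\Delta^kw_t\|\le2^kd$. Since $k!\binom\ell k\ge(\ell/e)^k$ and $\ell\ge\ell_*/2$, (10) follows.

The $k$-th derivative of $\tilde w$ at $\nu$ is $\mathbb E\,\Delta^kw_{\Pi_\nu}$, and $\mathbb P(\Pi_\nu<\nu/2)\le e^{-\nu/8}$. The Taylor series at $\nu$ therefore bounds $\|\tilde w-\hat w\|$ on the disc by

$$d+d\sum_{k\ge1}(4e/100)^k+d\,e^{2\rho-\nu/8}\le3d .\qquad∎$$

**Theorem 13 (Forecasting).** For every $R>0$ and $\eta\in(0,1)$, there are constants $b$ and $\Gamma$ with the following property. Let $T,J\ge1$ be integers and $N=2^JT/40$. There is a list $\mathcal L(T,J,R,\eta)$ of at most $(J+1)^b$ weight vectors, each summing to $1$, such that every sequence as above, in any dimension, satisfies

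$$\min_{c\in\mathcal L}\Big\|\sum_{t=0}^Tc_tw_t-\mathbb E\,w_{\Pi_N}\Big\|\le\Gamma\,d\;4^J\exp\Big(-\frac{T}{\Gamma\,2^{(1+\eta)J}}\Big).\tag{11}$$

*Proof.* Take $\delta=\eta^2/81$, and split $[\tau_0,N]$ into the octaves $I_j=[2^j\tau_0,2^{j+1}\tau_0]$, $0\le j<J$.

*Few octaves are bad.* Call $j$ bad if (7) fails at $\nu=t/\sqrt\delta$ for some $t\in I_j$. In that case $t'=\delta^{3/2}t/6$ satisfies $t's_{\lfloor t'\rfloor}>\delta^4r/36000$. Since $s$ is nonincreasing,

$$\int_{t'/2}^{t'}x\,s_{\lfloor x\rfloor}^2\,dx\ge\frac38\cdot\frac{\delta^8r^2}{36000^2}.$$

Choose one such interval for each bad $j$. Almost every point lies in at most two of them. By (6), the integral over $(0,\infty)$ is at most $2R^2r^2$. Hence at most $b=\lfloor10^{11}R^2/\delta^8\rfloor$ octaves are bad.

*The list.* For each set $\mathcal B$ of at most $b$ octaves, let $\Omega_{\mathcal B}$ be the union of

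- the narrow discs of Lemma 12 with centers in $[\tau_0,N]$,
- the wide discs of Lemma 11 with centers $t/\sqrt\delta$, for $t\in I_j$ and $j\notin\mathcal B$.

These discs lie in the right half-plane, have real centers, and meet $[\tau_0,N]\subset\Omega_{\mathcal B}$. So $\Omega_{\mathcal B}$ is simply connected and symmetric about the real axis. Let $\psi$ be its Riemann map with $\psi(0)=\tau_0$ and $\psi'(0)>0$. By symmetry, $\psi$ is real at real points and $N=\psi(\xi)$ for some $\xi\in(0,1)$. The list consists of the weights of $(\psi,\xi)$, one vector for each $\mathcal B$.

*The error.* The hyperbolic distance from $\tau_0$ to $N$ in $\Omega_{\mathcal B}$ equals $\log\frac{1+\xi}{1-\xi}$. By the Schwarz–Pick lemma, the hyperbolic density of $\Omega_{\mathcal B}$ is at most that of any disc it contains. The disc with diameter $[x,y]$ has density $\frac1{t-x}+\frac1{y-t}$ at $t\in(x,y)$.

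For $t\in I_j$ with $j\notin\mathcal B$, the wide disc has $x=4\sqrt\delta\,t$ and $y=(2-4\delta)t/\sqrt\delta$. The density at $t$ is then at most $(1+9\sqrt\delta)/t=(1+\eta)/t$. On the other octaves, the narrow disc gives density at most $2\cdot10^7(1+R)/t$. Integrating over $[\tau_0,N]$,

$$\frac{1+\xi}{1-\xi}\le K:=2^{(1+\eta)J+2\cdot10^7(1+R)b}.$$

When $\mathcal B$ contains all bad octaves, Lemmas 11 and 12 bound $\|\tilde w-\hat w\|$ by $2000d/\delta^3$ on $\Omega_{\mathcal B}$. Proposition 7 then gives (11). ∎

**Remark 14.** The forecast is determined by the iterates alone. If two such sequences share their first $T+1$ terms, take for $\mathcal B$ the union of their bad octaves. One forecast is then accurate for both, so their averages at time $N$ agree up to the bound (11), with a larger $\Gamma$.

Theorem 13 also applies from any starting point to gradient descent on logistic regression, unpenalized or with a ridge term, provided a minimizer exists. The proof of Proposition 5 carries over, with the ridge term adding rows to $G$ on which $M$ vanishes.

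### 4.2 Proximal gradient descent for $\ell_1$ regularization

> **Algorithm 1: Dual extrapolation with conformal weights**
>
> **input:** $\beta^{(0)},\dots,\beta^{(T)}$  **param:** $J,R,\eta$
>
> **for** $c\in\mathcal L(T,J,R,\eta)$: compute $\beta_c=\sum_tc_t\beta^{(t)}$ and $\theta(\beta_c)$
>
> **return** the pair $(\beta_{\rm acc},\theta_{\rm acc})$ with the smallest duality gap

The solver is not modified, and each candidate costs one evaluation of the gap. Below, Assumptions 2 and 3 hold, $h$ and $r$ are as in Proposition 5, and $d=\|\beta^{(0)}-\hat\beta\|$.

**Lemma 15.** Let $\bar\beta$ and $\beta$ be supported in $\mathcal S$, with $\|\bar\beta-\hat\beta\|\le d$ and $\|\beta-\bar\beta\|\le\epsilon$. Suppose that

$$\mathcal P(\bar\beta)-\hat{\mathcal P}\le Ld\epsilon,\qquad\|\nabla h(\bar\beta_{\mathcal S})\|\le\epsilon,\qquad\|X^\top\nabla F(X\bar\beta)\|_\infty\le\lambda+L\epsilon .\tag{12}$$

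Then $\mathcal P(\beta)-\mathcal D(\theta(\beta))\le8L\epsilon\,(d+\epsilon+\hat{\mathcal P}/\lambda)$.

*Proof.* The function $F(X\cdot)$ is nonnegative and $L$-smooth. Hence $\lambda^2|\mathcal S|=\|X_{\mathcal S}^\top\nabla F(X\hat\beta)\|^2\le2L\hat{\mathcal P}$, so that $\lambda\sqrt{|\mathcal S|}\le2L\hat{\mathcal P}/\lambda$. By smoothness,

$$\mathcal P(\beta)-\hat{\mathcal P}\le Ld\epsilon+\big(2\lambda\sqrt{|\mathcal S|}+Ld\big)\epsilon+\tfrac12L\epsilon^2\le L\epsilon\,(2d+\epsilon+4\hat{\mathcal P}/\lambda).$$

Let $\theta'=-\nabla F(X\beta)/\lambda$. We have $\|\nabla h(\beta_{\mathcal S})\|\le2\epsilon$ and $\|\hat\beta\|\le\hat{\mathcal P}/\lambda$, so Fenchel's equality gives

$$\mathcal D(\theta')=Lh(\beta_{\mathcal S})-L\nabla h(\beta_{\mathcal S})^\top\beta_{\mathcal S}\ge\hat{\mathcal P}-2L\epsilon\,(d+\epsilon+\hat{\mathcal P}/\lambda).$$

Finally, $\theta(\beta)=\theta'/(1+v)$ with $0\le v\le2L\epsilon/\lambda$. Since $\mathcal D$ is concave and $\mathcal D(0)=\inf F\ge0$, we have $\mathcal D(\theta(\beta))\ge\mathcal D(\theta')/(1+v)$. This lowers the preceding bound by at most $v\hat{\mathcal P}$. Adding the three losses proves the lemma. ∎

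**Theorem 16 (Accelerated duality gap).** Let Assumptions 2 and 3 hold, let $\eta\in(0,1)$, and let $R\ge d\max_i\|\mathbf x_{i,\mathcal S}\|/\varrho$. There is a constant $\Gamma$, depending only on $R$ and $\eta$, such that the following hold for all $T\ge2$.

1. With $J=\lceil(1-\eta)\log_2T\rceil$, Algorithm 1 evaluates at most $(2+\log_2T)^b$ candidates, and
$$\mathcal P(\beta_{\rm acc})-\mathcal D(\theta_{\rm acc})\le\Gamma\,\frac{Ld\,(d+\hat{\mathcal P}/\lambda)}{T^{2-\eta}} .\tag{13}$$
2. Suppose also that $\nabla^2h\succeq\mathrm{Id}/\kappa$ within distance $d$ of $\hat\beta_{\mathcal S}$, with $\kappa\ge2$. With $J=\lceil\log_2\sqrt\kappa\rceil$,
$$\mathcal P(\beta_{\rm acc})-\mathcal D(\theta_{\rm acc})\le\Gamma\kappa^2Ld\,(d+\hat{\mathcal P}/\lambda)\,\exp\Big(-\frac T{\Gamma\kappa^{(1+\eta)/2}}\Big).$$

*Proof.* The constant $\Gamma$ may increase from line to line. Let $N=2^JT/40$, $\Pi=\Pi_N$ and $\bar\beta=\mathbb E\,\beta^{(\Pi)}$.

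*Part 1.* We first check (12). We use $\mathbb E\frac1{\Pi+1}\le\frac1N$ and $\mathbb E\frac1{(\Pi+1)^2}\le\frac2{N^2}$. By convexity and (6), $\mathcal P(\bar\beta)-\hat{\mathcal P}\le Ld^2/N$.

The Poincaré inequality for the Poisson law states that $\operatorname{Var}\phi(\Pi)\le N\,\mathbb E(\phi(\Pi+1)-\phi(\Pi))^2$. Applied to each coordinate, it gives

$$\mathbb E\|\beta^{(\Pi)}-\bar\beta\|^2\le N\,\mathbb E\,s_\Pi^2\le8d^2/N .$$

Cauchy's inequality and Assumption 3 give $|f_i'''|\le1/(\gamma\varrho)$. Expand $\nabla F$ to first order at $X\bar\beta$, in the direction $z=X(\beta^{(\Pi)}-\bar\beta)$. The linear term has mean zero, and the remainder has norm at most $\|z\|_\infty\|z\|/(2\gamma\varrho)$. Therefore

$$\big\|X^\top\big(\mathbb E\,\nabla F(X\beta^{(\Pi)})-\nabla F(X\bar\beta)\big)\big\|\le\frac L{2r}\,\mathbb E\|\beta^{(\Pi)}-\bar\beta\|^2\le\frac{4LRd}N .$$

Every iterate satisfies $\|\nabla h(w_t)\|=s_t$ and $\|X^\top\nabla F(X\beta^{(t)})\|_\infty\le\lambda+Ls_t$. Since $\mathbb E\,s_\Pi\le2d/N$, (12) holds for every $\epsilon\ge(2+4R)d/N$.

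Now $T^{1-\eta}\le2^J\le2T^{1-\eta}$, so $N\ge T^{2-\eta}/40$. By Theorem 13, some candidate satisfies

$$\|\beta_c-\bar\beta\|\le\Gamma d\,T^2\exp(-T^{\eta^2}/\Gamma).$$

This decays faster than any power of $T$. Lemma 15 thus applies with $\epsilon=\Gamma d/T^{2-\eta}$, which gives (13).

*Part 2.* Here $\|w_t-\hat w\|\le(1-1/\kappa)^td$, so $\|\bar\beta-\hat\beta\|\le de^{-N/\kappa}\le de^{-T/(40\sqrt\kappa)}$. By Theorem 13, some candidate is within

$$\epsilon=\Gamma\kappa d\,\exp\big(-T/(\Gamma\kappa^{(1+\eta)/2})\big)$$

of $\hat\beta$. Apply Lemma 15 with $\hat\beta$ in place of $\bar\beta$. ∎

### 4.3 Coordinate descent and multitask Lasso

The multitask Lasso minimizes $\frac12\|Y-X\mathrm B\|_F^2+\lambda\sum_j\|\mathrm B_j\|$, where $\mathrm B_j$ is the $j$-th row of $\mathrm B$. Here $\gamma=1$, and non-degeneracy means $\|x_j^\top(Y-X\hat{\mathrm B})\|<\lambda$ outside the row support. We consider (block) coordinate descent with steps $\gamma/\|x_j\|^2$. As suggested by Massias et al. (2020, Sec. 3), an epoch is a forward pass followed by a backward pass.

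**Proposition 17.** Consider Problem (1) under Assumption 3, or the multitask Lasso. Suppose that the iterates converge to a non-degenerate solution, and that $X_{\mathcal S}$ has full column rank. Let $H$ be the Hessian, at the solution, of the objective restricted to the support.

Then the Jacobian $A$ of one epoch at the solution, restricted to the support, has spectrum in $[0,1)$. Let $\kappa\ge3$ be such that this spectrum lies in $[0,1-1/\kappa]$. From every sufficiently late starting epoch, (5) holds for all $T$ in the norm $\|\cdot\|_H$.

*Proof.* By non-degeneracy and continuity, the coefficients outside $\mathcal S$ eventually stay at zero. On $\mathcal S$, each update is analytic near the solution, because its argument is strictly above the threshold.

The matrix $H$ is positive definite. Let $E_j$ be the embedding of block $j$. The Jacobian of the $j$-th update is $\mathrm{Id}-E_jK_j^{-1}E_j^\top H$, with $K_j\succeq E_j^\top HE_j$. For Problem (1), $K_j=\|x_j\|^2/\gamma$. For the multitask Lasso, $K_j=E_j^\top HE_j$, since the update is an exact minimization.

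This Jacobian is self-adjoint for $\langle\cdot,\cdot\rangle_H$, with spectrum in $[0,1]$. It preserves the norm of a vector $v$ only if $E_j^\top Hv=0$, and it then fixes $v$. So the Jacobian $C$ of the forward pass has $H$-norm less than $1$, and $A=C^*C$. This proves the first claim.

Use $H$-orthonormal coordinates centered at the solution, and let $\Phi$ be the epoch map. Set

$$G=(\mathrm{Id}-A)^{1/2},\qquad M(u)=G^{-1}\Big(A-\int_0^1\Phi'(\sigma u)\,d\sigma\Big)G^{-1}.$$

Then $\Phi(u)-u=-\mathcal A(u)$, and $\mathcal A$ is $r$-admissible for small enough $r$. Theorem 10 applies once the iterates are close enough to the solution. ∎

## 5. Limits of extrapolation

The next two bounds hold for every affine combination of $\beta^{(0)},\dots,\beta^{(T)}$, however its weights are chosen. They concern the primal error, which is at most the duality gap.

**Proposition 18 (The exponent 2 is optimal).** For every $T$, there is a Lasso problem satisfying Assumption 2, with $\hat{\mathcal P}/\lambda\le d$, on which every affine combination $\beta$ has

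$$\mathcal P(\beta)-\hat{\mathcal P}\ge\frac{Ld^2}{64(T+1)^2}.$$

*Proof.* We use the quadratic of Nesterov (2004, Sec. 2.1.2). Let $s=2T+1$, let $A=\frac14\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{s\times s}$, and let $v_i=1-i/(s+1)$. Set

$$X=A^{1/2},\qquad\hat\beta=\lambda\mathbf 1,\qquad y=X\hat\beta+\lambda X^{-1}\mathbf 1,\qquad\beta^{(0)}=\hat\beta+v .$$

Then $\hat\beta$ is the solution, and $\hat{\mathcal P}/\lambda\le d$ for small $\lambda$. Since $L\in[1/2,1]$, the matrix $\mathrm{Id}-A/L$ has nonnegative entries. So the iterates $\hat\beta+(\mathrm{Id}-A/L)^tv$ stay positive.

Only the first entry of $Av$ is nonzero, so the first $T$ steps change only the first $T$ coordinates. With $u=\beta-\hat\beta$,

$$\mathcal P(\beta)-\hat{\mathcal P}\ge\frac12u^\top Au\ge\frac18\sum_{i=T+1}^s(v_i-v_{i+1})^2=\frac1{32(T+1)} .$$

It remains to use $Ld^2\le2(T+1)$. ∎

**Proposition 19 (Smoothness is not enough).** There are constants $c>0$ and $C_k$ such that, for every $T$, some instance of Problem (1) has the following properties:

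- Assumption 2 holds, $X=\mathrm{Id}_3$, $L=1$ and $d+\hat{\mathcal P}/\lambda\le10$,
- the losses are $C^\infty$, with $|f_i^{(k)}|\le C_kf_i''$ for all $k\ge3$,
- every affine combination $\beta$ has $\mathcal P(\beta)-\hat{\mathcal P}\ge c/T$.

*Proof.* Fix a $C^\infty$ function $\chi$ supported in $(7/4,9/4)$, with $|\chi''|\le1/2$ and $\chi'(2)\ne0$. Take $\lambda=1/(2T)$, $\beta^{(0)}=(3,3,0)$ and

$$f_1(u)=\tfrac\lambda2(u-3)^2,\qquad f_2=f_1+\lambda\chi,\qquad f_3(u)=\tfrac12u^2 .$$

These losses are convex and nonnegative, and satisfy the derivative bounds. The solution is $(2,2+c_0,0)$, where $0<|c_0|<1/4$ and $c_0$ does not depend on $T$. The first two coordinates decrease to their limits and the third stays at zero, so Assumption 2 holds.

For $t\le T$, the first two coordinates both equal $2+(1-\lambda)^t\ge5/2$. Every affine combination therefore has $\beta_1=\beta_2$. Since $\mathcal P$ is $\lambda/2$-strongly convex, $\mathcal P(\beta)-\hat{\mathcal P}\ge\lambda c_0^2/8$. ∎

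## Conclusion

For sparse logistic regression, $T$ iterations of proximal gradient descent after sign identification determine the averaged trajectory up to time $T^{2-\eta}$. Extrapolation alone therefore yields duality gaps at nearly the optimal rate, uniformly in dimension and conditioning. Analyticity of the loss is what makes this possible.

These are statements in exact arithmetic, and we have not tested them numerically. As with Chebyshev extrapolation on quadratics, the weights can be exponentially large in $T$. The constant $\Gamma(R,\eta)$ also grows very quickly with $R$ and $1/\eta$. For coordinate descent our guarantee is local and uses symmetric epochs, and a global rate for plain cyclic epochs remains open.

## References

D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 12, 1965.

F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4, 2010.

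M. Barré, A. Taylor, and A. d'Aspremont. Convergence of a constrained vector extrapolation scheme. *SIAM J. Math. Data Sci.*, 4, 2022.

Q. Bertrand and M. Massias. Anderson acceleration of coordinate descent. In *AISTATS*, 2021.

C. Foias and R. Temam. Some analytic and geometric properties of the solutions of the evolution Navier–Stokes equations. *J. Math. Pures Appl.*, 58, 1979.

E. Hale, W. Yin, and Y. Zhang. Fixed-point continuation for $\ell_1$-minimization: Methodology and convergence. *SIAM J. Optim.*, 19, 2008.

G. H. Hardy. *Divergent Series*. Oxford University Press, 1949.

T. B. Johnson and C. Guestrin. Blitz: A principled meta-algorithm for scaling sparse optimization. In *ICML*, 2015.

J. C. Le Guillou and J. Zinn-Justin. Critical exponents for the $n$-vector model in three dimensions from field theory. *Phys. Rev. Lett.*, 39, 1977.

A. Luner and B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.

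M. Massias, A. Gramfort, and J. Salmon. Celer: a fast solver for the Lasso with dual extrapolation. In *ICML*, 2018.

M. Massias, S. Vaiter, A. Gramfort, and J. Salmon. Dual extrapolation for sparse generalized linear models. *J. Mach. Learn. Res.*, 21, 2020.

E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. *J. Mach. Learn. Res.*, 18, 2017.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 14, 1976.

W. Niethammer and R. S. Varga. The analysis of $k$-step iterative methods for linear systems from summability theory. *Numer. Math.*, 41, 1983.

D. Scieur, A. d'Aspremont, and F. Bach. Regularized nonlinear acceleration. In *NIPS*, 2016.

A. Toth and C. T. Kelley. Convergence analysis for Anderson acceleration. *SIAM J. Numer. Anal.*, 53, 2015.
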